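# Supervised Learning of the Sigmoid Perceptron Beyond the Small Gain Bound: Sharp Step-Size Limits and the Order of Presentation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how far the step-size bound of Rupp and Sayed for the perceptron learning algorithm can be relaxed. For $M$ bipolar inputs and a sigmoid of steepness $\beta$, that bound is $8/(\beta M)$. We consider noise-free references, a target with margin $\gamma>0$, and large $\beta$. If each pattern is shown once per epoch and a single pattern attains the margin, the limit for convergence from every initial guess is asymptotically $2e^{\beta\gamma}/(\beta M)$. With ties, this remains true up to a factor independent of $\beta$. If all bipolar patterns may be shown in any order and $M$ is large, the limit is asymptotically only $2\gamma/M$. For step sizes $\mu$ separated from both limits by a fixed factor and lying between them, a suitable order amplifies an initial error of one step length to $\mu M^{M/2+O(1)}2^{-M}$. This is the largest possible size, up to a polynomial factor in $M$.**

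***Index Terms*—Global convergence, order of presentation, perceptron cycling theorem, perceptron learning, small gain theorem, step size.**

## I. Introduction

Gradient training of a neuron requires a step size, and the values known to be safe are often much smaller than those that work. Rupp and Sayed [1], extending [2], proved that the perceptron learning algorithm (PLA) is $l_2$-stable when the quantities

$$\ell(i)=\mu\|\mathbf u_i\|^2f'[\eta(i)] \tag{1}$$

stay in a compact subset of $(0,2)$. Here $f'[\eta(i)]$ is the slope of the chord of the activation function between the true and the estimated argument. For a sigmoid and $M$ bipolar inputs, this gives the sufficient condition $\mu<8/(\beta M)$.

Their simulations showed this bound to be conservative. They also reported, without analysis, that steep sigmoids could be trained with very large step sizes while the weights appeared to run away.

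We establish three facts for noise-free data, a target with margin $\gamma>0$, and large $\beta$.

1) For training in epochs, the chord slope in (1) can be replaced by the tangent slope at the target. When one pattern attains the margin, the bound of [1] can be multiplied asymptotically by $e^{\beta\gamma}/4$, and by no more (Theorem 1).

2) For arbitrary orders on the complete bipolar training set, with $M$ large, the chord slope cannot be replaced. The bound can then be multiplied asymptotically by $\beta\gamma/4$, and by no more (Theorem 2).

3) The weights never diverge. Just beyond the limit in 2), however, a suitable order and initial guess produce an error of size $\mu M^{O(1)}\Lambda_M$, which is the worst possible (Theorem 2). Here
$$\Lambda_M=M^{M/2}/2^{M-1}.$$

The closest work on 1) concerns logistic regression. With separable $0/1$ labels, gradient descent drives the loss to zero at any constant step size [3]. We borrow from [3] the use of Novikoff's argument [4] to show that a stable phase is reached. When the minimizer is finite, as it is here, local stability does not in general imply global convergence [5]. For regularized separable problems, the critical step size for local convergence is found in [6] and shown to govern global convergence in special cases. Theorem 1 shows that the two limits agree asymptotically for the PLA, in every dimension and for almost every target.

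The closest work on 3) is the perceptron cycling theorem [7], its quantitative forms [8], [9], and its analog for projections [10]. Our upper bound is of this known type, and the contribution is the lower bound. With noisy references, the ill-conditioned matrices of Alon and Vu [11] give errors of size $M^{M/2}2^{-O(M)}$. Our construction needs no noise and is sharp to a polynomial factor for all large $M$. It uses the classical device of turning a vector by many nearby projections (see, e.g., [12]), which we realize with bipolar patterns.

### A. Notation

As in [1], patterns $\mathbf u$ are rows and weight vectors are columns. The all-ones pattern is $\mathbf 1$. A pattern is said to lie in a subspace when its transpose does. We fix $0<\delta<1$ throughout. Auxiliary symbols are local to the argument in which they appear.

## II. The Perceptron

### A. The Training Model

The training set $\mathcal S$ is a nonempty subset of $\{\pm1\}^M$ with no two opposite patterns. It is *complete* if it has $2^{M-1}$ elements, as in the simulations of [1], where one input is a fixed offset. With $f[z]=1/(1+e^{-\beta z})$ and a constant $\mu>0$, the PLA is

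$$\mathbf w_i=\mathbf w_{i-1}+\mu\mathbf u_i^T\big(d(i)-f[\mathbf u_i\mathbf w_{i-1}]\big),\qquad \mathbf u_i\in\mathcal S. \tag{2}$$

Except in Section VII, we assume

$$d(i)=f[\mathbf u_i\mathbf w],\qquad \gamma=\min_{\mathbf u\in\mathcal S}|\mathbf u\mathbf w|>0 .$$

Since $f[-z]=1-f[z]$, opposite patterns produce the same update. We therefore take every pattern in $\mathcal S$ to be *positive*, meaning $\mathbf u\mathbf w\ge\gamma$. "Large $\beta$" means larger than a number that may depend on $\mathcal S$, $\mathbf w$, and $\delta$, but not on $\mu$.

### B. Error Measures

Put $\tilde{\mathbf w}_i=\mathbf w-\mathbf w_i$ and $e_a(i)=\mathbf u_i\tilde{\mathbf w}_{i-1}$. We call $\ell(i)$ the *effective gain*. Squaring the error recursion gives the energy relation of [1],

$$\|\tilde{\mathbf w}_i\|^2=\|\tilde{\mathbf w}_{i-1}\|^2-\ell(i)\big(2-\ell(i)\big)e_a^2(i)/M. \tag{3}$$

Since $\ell(i)|e_a(i)|\le\mu M$, it follows for every step size that

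$$\|\tilde{\mathbf w}_i\|^2\le\|\tilde{\mathbf w}_{-1}\|^2+(i+1)\mu^2M. \tag{4}$$

If $\ell(i)\le2-\kappa$ for some $\kappa>0$, then (3) keeps the weights bounded. Hence $\ell(i)$ is bounded away from zero, and (3) makes $e_a^2(i)$ summable. This is the part of [1] that we need.

*Lemma 1:* If $\ell(i)\le2-\kappa$ from some time on, then $\|\tilde{\mathbf w}_i\|$ is nonincreasing from that time on, and $e_a(i)\to0$.

### C. Two Step-Size Limits

An *epoch order* is a concatenation of permutations of $\mathcal S$, which may differ from one another. Let $\mu_{\rm ep}$ be the supremum of the numbers $\mu'$ such that $e_a(i)\to0$ for every $\mu<\mu'$, every initial guess, and every epoch order. Define $\mu_{\rm any}$ in the same way, allowing all sequences of patterns.

Consider a chord of $f$ with one end at a point $\mathbf u\mathbf w\ge\gamma$. If its ends are at least $(1-\delta/4)\gamma$ apart, its slope is at most $1/[(1-\delta/4)\gamma]$. Otherwise both ends exceed $\delta\gamma/4$, and the slope is at most $\beta e^{-\beta\delta\gamma/4}$. For large $\beta$, Lemma 1 therefore applies from the start, in every order, whenever

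$$\mu\le(2-\delta)\gamma/M. \tag{5}$$

## III. Training in Epochs

Define

$$g=\mu\beta M,\qquad \alpha=ge^{-\beta\gamma}.$$

We prove convergence in two cases.

- *Case A:* $\alpha\le\alpha_0$, where $\alpha_0<1$ is a small constant depending only on $\mathcal S$ and $\mathbf w$.
- *Case B:* $\alpha_0\le\alpha\le2-\delta$, only one pattern attains the margin, and $\beta$ is large.

Lemma 1 covers $g<8$, so assume $g\ge8$. Implied constants in this section do not depend on $\beta$, $\mu$, the order, or the initial guess.

### A. A Bound on the Average Update

Number the patterns $1,\ldots,n$, with pattern 1 attaining the margin. Let $\mathbf n_j$ be the unit column along pattern $j$, and let $\sigma(y)=1/(1+e^{-y})$. Set

$$\boldsymbol\omega=\beta\sqrt M\,\tilde{\mathbf w},\qquad z_j=\mathbf n_j^T\boldsymbol\omega,\qquad b_j=\beta\sqrt M\,\mathbf n_j^T\mathbf w .$$

Presenting pattern $j$ has the effect

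$$\boldsymbol\omega\mapsto\boldsymbol\omega-(x_j-\lambda_j)\mathbf n_j,\qquad x_j=g\sigma(z_j-b_j),\quad\lambda_j=g\sigma(-b_j). \tag{6}$$

We will use

$$\tfrac12\min(1,e^y)\le\sigma(y)\le\min(1,e^y),\qquad\sigma'\le\sigma. \tag{7}$$

In Case A, put $J=\{1,\ldots,n\}$, $\mathbf Q=\mathbf I$, and $z=0$. In Case B, put $J=\{2,\ldots,n\}$, $\mathbf Q=\mathbf I-\mathbf n_1\mathbf n_1^T$, and $z=z_1$. In both cases let $\mathbf p_j=\mathbf Q\mathbf n_j$, so that $|z_j-\mathbf p_j^T\boldsymbol\omega|\le|z|$.

Let $\lambda=\sum_{j\in J}\lambda_j$. In Case A, $\lambda\le n\alpha_0$. In Case B, $\lambda\le2\sum_{j\in J}e^{b_1-b_j}\to0$ as $\beta\to\infty$. Thus $\lambda$ can be made as small as we wish.

For $j\in J$ we have $\mathbf p_j^T\mathbf w>0$. In Case B this holds because $\mathbf n_j^T\mathbf w>\mathbf n_1^T\mathbf w>0$. Choose $m\in(0,1]$ with $\mathbf p_j^T\mathbf w\ge m\|\mathbf w\|$ for all $j\in J$.

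Let $X_l$ be the sum of the values $x_j$, $j\in J$, used in epoch $l$. By (6), that epoch lowers $\mathbf w^T\mathbf Q\boldsymbol\omega/\|\mathbf w\|$ by at least $mX_l-\lambda$. By (4), $\|\boldsymbol\omega\|$ grows sublinearly. Hence

$$\limsup_{N\to\infty}\frac1N\sum_{l=1}^NX_l\le\frac\lambda m. \tag{8}$$

### B. A Trapping Region

Define

$$G_j=g\exp(\mathbf p_j^T\boldsymbol\omega-b_j),\qquad G=\sum_{j\in J}G_j,\qquad\Omega=\{G\le\varepsilon^2,\ |z|\le\varepsilon\}.$$

We show that epochs map $\Omega$ into itself when $\varepsilon$ is small and $\lambda\le\varepsilon^3$.

In Case B, put $\kappa=\min(\alpha_0,\delta)/2$. For $|z|\le2\varepsilon$, the effective gain of pattern 1 is $\alpha e^\zeta/(1+e^{\zeta-b_1})^2$ for some $|\zeta|\le2\varepsilon$. It lies in $[\kappa,2-\kappa]$ for small $\varepsilon$ and large $\beta$. Pattern 1 then multiplies $|z|$ by at most $1-\kappa$. Case A does not need this estimate, so there $\varepsilon$ is chosen before $\alpha_0$.

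Start an epoch in $\Omega$, and let $G_j$ and $G$ denote the starting values. Induction over its steps shows that $x_j\le2G_j$ for $j\in J$, that these patterns move $\boldsymbol\omega$ by at most $2G+\lambda\le3\varepsilon^2$ in total, and that $|z|\le2\varepsilon$. In Case B the epoch ends with $|z|\le(1-\kappa)\varepsilon+3\varepsilon^2\le\varepsilon$.

The same estimates give $x_j=G_j(1+O(\varepsilon))$. The displacement of $\mathbf Q\boldsymbol\omega$ is therefore $-\sum_JG_j\mathbf p_j+O(\varepsilon^3)$. Since $\|\sum_JG_j\mathbf p_j\|\ge mG$, the new value of $G$ is

$$G-\Big\|\sum_JG_j\mathbf p_j\Big\|^2+O(\varepsilon^5)\le G-m^2G^2+O(\varepsilon^5)\le\varepsilon^2-m^2\varepsilon^4+O(\varepsilon^5)\le\varepsilon^2 .$$

This proves invariance.

During these epochs, the effective gain of a pattern $j\in J$ is at most $\max(x_j,\lambda_j)\le1$, by (7). Lemma 1 gives $e_a(i)\to0$. The updates then tend to zero, and each pattern recurs within $2n$ steps. Thus $\mathbf u\tilde{\mathbf w}_i\to0$ for every $\mathbf u\in\mathcal S$.

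### C. Entry into the Region

Suppose that $|z|\le1$ throughout epoch $l$ and that $X_l+\lambda\le1$. Then $x_j<g/2$ for $j\in J$, and (7) gives, at the start of that epoch,

$$G\le2e^2X_l. \tag{9}$$

In Case A, (8) provides an epoch with $X_l\le2\lambda/m$. For small $\alpha_0$, this epoch starts in $\Omega$, which completes Case A.

In Case B we must also control $z$. Let $Y_l\le g$ be the value of $x_1$ used in epoch $l$. Since $z$ grows sublinearly, (6) and (8) imply

$$\liminf_{N\to\infty}\frac1N\sum_{l\le N}Y_l\ge\lambda_1-O(\lambda). \tag{10}$$

We claim that, for a sufficiently large constant $K$,

$$\limsup_{N\to\infty}\frac1N\sum_{l\le N:\,Y_l>K}Y_l=O(\lambda). \tag{11}$$

Let $K_0=\max_y(y-\alpha_0e^y/2+2)$. If $z\le b_1$, a presentation of pattern 1 leaves $z\le K_0$, by (7). If $z>b_1$, it lowers $z$ by at least $g/2-2\ge g/4$. In particular, pattern 1 never raises $(z-K_0)_+$. We divide the epochs $l\ge2$ with $Y_l>K$ into two kinds.

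*First kind: the presentation of pattern 1 in epoch $l-1$ left $z>K_0$.* That presentation lowered $(z-K_0)_+$ by at least $g/4\ge Y_l/4$. The other patterns raise this quantity by at most $X_l+\lambda$ in epoch $l$. By (8), epochs of the first kind contribute $O(\lambda)$ to (11).

*Second kind: that presentation left $z\le K_0$.* Before the next presentation of pattern 1 we have $z\ge\ln(K/2)$, because $Y_l\le2e^z$. Take $K$ so large that $\ln(K/2)\ge K_0+2n+1$. Fewer than $2n$ steps intervene, and their terms $\lambda_j$ total at most $2\lambda\le1$. One of these steps must therefore use a pattern $j$ with $\mathbf n_j^T\mathbf n_1<0$ and $x_j\ge1$. As the patterns are bipolar, $\mathbf n_j^T\mathbf n_1\le-1/M$.

Put $S_l=X_{l-1}+X_l+X_{l+1}+3\lambda$. Compare $z_j$ just before that step with its value just before the first presentation of $j$ that follows the update $Y_l$. Pattern 1 occurs at most twice in between, so $z_j$ has risen by at least $(Y_l-4)/M-S_l$.

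If $S_l<Y_l/(4M)$ and $K\ge16$, the rise is at least $Y_l/(2M)$. By (7), the later presentation then has

$$x_j\ge\tfrac12\min\big(g,e^{Y_l/(2M)}\big)\ge Y_l/2$$

for large $K$. This contradicts $x_j\le S_l$. Hence $Y_l\le4MS_l$, and (8) completes the proof of (11).

For large $\beta$, (10) and (11) show that the epochs with $\alpha_0/4\le Y_l\le K$ have lower density at least $\alpha_0/(4K)$. Since $g>2K$ for large $\beta$, (7) shows that in these epochs pattern 1 is presented with $z$ in the fixed interval

$$I=[\ln(\alpha_0/8),\ \ln(2K/\alpha_0)].$$

As $\beta\to\infty$, the action of pattern 1 on $z$ approaches

$$\phi(z)=z-\alpha(e^z-1),$$

uniformly on compact sets and in $\alpha$. This is the Ricker map in logarithmic coordinates, whose global stability for $0<\alpha\le2$ is classical [13]. Indeed, the inequality $(1+y)/(1-y)>e^{2y}$ for $0<y<1$ gives $|e^{\phi(z)}-1|<|e^z-1|$ for $z\ne0$. By compactness, there is an $L$ such that $L$ or more iterations take $I$ into $[-\varepsilon/2,\varepsilon/2]$, for all $\alpha\in[\alpha_0,2]$.

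By (8), the epochs with $X_l+\cdots+X_{l+L}>\sqrt\lambda$ have upper density $O(L\sqrt\lambda)$. For large $\beta$, some epoch with $\alpha_0/4\le Y_l\le K$ is not among them. In epochs $l,\ldots,l+L$, the patterns in $J$ then perturb $z$ by at most $\sqrt\lambda+(L+1)\lambda$, which tends to zero.

Consequently $|z|\le\varepsilon$ throughout epoch $l+L$. By (9), that epoch starts in $\Omega$. This completes Case B.

### D. Instability Beyond the Limit

Now let $\alpha=2+\delta$, fix an epoch order, and work in the span of $\mathcal S$. The Jacobian determinant of any epoch map at zero error is $\prod_j(1-g\sigma'(-b_j))$. Its modulus tends to $(1+\delta)^r$ as $\beta\to\infty$, where $r$ patterns attain the margin.

For large $\beta$, all epoch maps are therefore injective on a small ball about zero and expand its volume elements by a common factor greater than one. The points whose orbits remain in this ball form a null set. Each step (6) has nonzero Jacobian outside at most two hyperplanes, so preimages of null sets are null. Hence almost no initial guess leads to convergence. We have proved the following.

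*Theorem 1:* Consider noise-free training with margin $\gamma>0$ in any epoch order.

a) There is $\alpha_0=\alpha_0(\mathcal S,\mathbf w)>0$ such that, if $\mu\le\alpha_0e^{\beta\gamma}/(\beta M)$, then $\mathbf u\tilde{\mathbf w}_i\to0$ for all $\mathbf u\in\mathcal S$, from every initial guess.

b) If one pattern alone attains the margin and $\beta$ is large, the same holds for all $\mu\le(2-\delta)e^{\beta\gamma}/(\beta M)$.

c) If $\mu=(2+\delta)e^{\beta\gamma}/(\beta M)$ and $\beta$ is large, then $e_a(i)\not\to0$ for almost every initial guess.

Ties occur only when $\mathbf w$ lies on one of finitely many hyperplanes. For almost every target, therefore,

$$\mu_{\rm ep}\sim\frac{2e^{\beta\gamma}}{\beta M}\sim\frac2{Mf'[\gamma]}\qquad(\beta\to\infty).$$

## IV. A Nearly Lossless Rotation

We turn to arbitrary orders on a complete training set. Just beyond (5), correcting a misclassified pattern can reverse the error and enlarge it slightly. To repeat this gain, we must turn the error back while losing almost none of its energy.

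### A. Three Elementary Moves

After changing the signs of coordinates, we may assume that $\mathbf 1\mathbf w=\gamma$. In this section and the next, we use only that $\mathbf 1$ is positive and that one of each two opposite patterns is positive.

Put $\theta_0=1/(2+\delta)$ and consider the following moves on $\boldsymbol\xi\in\mathbb R^M$.

- *Projection:* $\boldsymbol\xi\mapsto\boldsymbol\xi-(\mathbf u\boldsymbol\xi)\mathbf u^T/M$, for any pattern $\mathbf u$.
- *Drift:* $\boldsymbol\xi\mapsto\boldsymbol\xi-\theta(\mathbf u\boldsymbol\xi)\mathbf u^T/M$ with $0<\theta\le1$, allowed if $\mathbf u$ is positive and $\mathbf u\boldsymbol\xi<0$.
- *Kick:* $\boldsymbol\xi\mapsto\boldsymbol\xi-\mathbf 1^T/M$, allowed if $\theta_0<\mathbf 1\boldsymbol\xi<1$.

Section VI shows that the PLA can imitate all three.

Write $\boldsymbol\xi\leadsto\boldsymbol\xi'$ if finite sequences of moves take $\boldsymbol\xi$ arbitrarily close to $\boldsymbol\xi'$. The moves are continuous and have open domains, so this relation is transitive. We add "in $V$" when only patterns in the subspace $V$ are used. Such moves neither change nor depend on the component orthogonal to $V$.

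Call a nonzero $\mathbf x\in V$ *rigid in $V$* if the patterns in $V$ that annihilate $\mathbf x$ span $V\cap\mathbf x^\perp$. Cyclic orthogonal projections onto finitely many subspaces converge to the projection onto their intersection [14]. So, in $V$, every vector leads to its projection onto the line of any rigid vector.

### B. Nested Subspaces

Start with the single block $\{1,\ldots,M\}$, and repeatedly split a largest block into two parts whose sizes differ by at most one. With $k$ blocks, all sizes are within a factor of three of each other and lie in $[M/(3k),3M/k]$.

Let $V_k$ consist of the vectors that are constant on these blocks. Describe $\mathbf x\in V_k$ by its block sums $s_j$. If block $j$ has size $m_j$ and a pattern $\mathbf u$ in $V_k$ has sign $\epsilon_j$ there, then

$$\mathbf u\mathbf x=\sum_j\epsilon_js_j,\qquad\|\mathbf x\|^2=\sum_js_j^2/m_j. \tag{12}$$

List the two newest blocks first. Let $\mathbf y$ have block sums $(1,-1,0,\ldots,0)$, and put $\mathbf e_k=\mathbf y/\|\mathbf y\|$. This vector is orthogonal to $V_{k-1}$, which is spanned by patterns. It is therefore rigid in $V_k$.

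### C. A Chain of Rigid Vectors

Let $k$ exceed a large absolute constant. Implied constants are now absolute. Order the other $n=k-2$ blocks so that $m_1\le\cdots\le m_n$. Choose an integer $H$ with $n\le N<2n$, where $N=2^{H-2}$.

Construct an integer vector $T$ as follows.

1) Set $T_j=\lfloor Nm_j/m_1\rfloor$.
2) Divide the first $3(H+1)$ index pairs $(2l-1,2l)$ into three groups of $H+1$ pairs, called *rulers*. In pair number $h=0,\ldots,H$ of each ruler, reset $T_{2l}=T_{2l-1}+2^h$.
3) Add one to $T_n$ if needed to make $\sum_jT_j$ even.

Then $N\le T_j\le7N$, and

$$\sum_j(T_j-Nm_j/m_1)^2=O(N^2). \tag{13}$$

To see (13), note that rounding contributes $O(n)$, that the numbers $N(m_{2l}-m_{2l-1})/m_1$ sum to at most $2N$, and that $\sum_h4^h=O(N^2)$.

*Signed sums.* Suppose an index set $I$ contains a ruler $R$. Then every integer $v$ with

$$v\equiv\sum_IT_j\pmod2,\qquad|v|\le\sum_{I\setminus R}T_j \tag{14}$$

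is a signed sum $\sum_I\pm T_j$. Indeed, flipping signs one at a time on $I\setminus R$ brings the sum over that set within $7N$ of $v$. The remainder is odd, because $\sum_RT_j$ is odd. Giving opposite signs to the members of each pair of $R$ produces $\sum_h\pm2^h$, which can be any odd integer of modulus below $8N$.

*Relations that determine $T$.* Suppose $s\in\mathbb R^n$ is annihilated by every sign vector that annihilates $T$. We show that $s$ is a multiple of $T$.

Let $c\in\{0,\pm1\}^n$ vanish on a ruler and satisfy $c\cdot T=0$. The sum of $T$ over the zero set of $c$ is even. By (14), there are signs $p$ on that set with $p\cdot T=0$. Both $c+p$ and $c-p$ are sign vectors that annihilate $T$, so $c\cdot s=0$.

Let $D_{r,h}$ be the difference of $s$ across pair $h$ of ruler $r$. The preceding observation gives $D_{r,h}=D_{r',h}$ and $D_{1,h+1}=D_{1,h}+D_{2,h}$. Hence $D_{r,h}=2^hD$ for some $D$. For any index $j$, write $T_j$ in binary using a ruler that does not contain $j$. This relation touches at most two rulers, so $s_j=DT_j$, as claimed.

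*The chain.* For integers $|A|\le A_*=\lfloor nN/4\rfloor$, let $\mathbf x_A$ have block sums $(A,-A,T)$. Suppose $(s',s'',s)$ is annihilated by all patterns in $V_k$ that annihilate $\mathbf x_A$.

The patterns $(1,1,\epsilon)$ and $(-1,-1,\epsilon)$ with $\epsilon\cdot T=0$ give $s'+s''=0$ and $s=DT$. By (14), there is also an $\epsilon$ with $\epsilon\cdot T=-2A$. The pattern $(1,-1,\epsilon)$ then gives $s'=DA$. Thus $\mathbf x_A$ is rigid in $V_k$.

We have $\mathbf x_A=\mathbf x_0+A\mathbf y$ with $\mathbf x_0\perp\mathbf y$. By (12), the ratio $\psi=\|\mathbf y\|/\|\mathbf x_0\|$ lies between two constant multiples of $1/(N\sqrt n)$. Along $\mathbf x_0,\mathbf x_1,\ldots,\mathbf x_{A_*}$, successive angles are at most $\psi$ and sum to less than $\pi/2$. The remaining angle to $\mathbf y$ is at most $1/(A_*\psi)=O(k^{-1/2})$.

The product $\rho_k$ of the cosines of all these angles is therefore $1-O(1/k)$. The chain can be followed in either direction, and with $-A$ in place of $A$.

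Finally, put $\mathbf t_k=\mathbf x_0/\|\mathbf x_0\|$. This vector vanishes on the two newest blocks, so it lies in $V_{k-1}$. By (12) and (13), $\mathbf x_0$ differs from $(N/m_1)\mathbf 1^T$ by a relative error $O(\sqrt{m_1/M})=O(k^{-1/2})$. We summarize.

*Lemma 2:* For all sufficiently large $k\le M$, there are a unit vector $\mathbf t_k\in V_{k-1}$, rigid in $V_k$, and a number $\rho_k=1-O(1/k)\le1$, such that $\|\mathbf t_k-\mathbf 1^T/\sqrt M\|^2=O(1/k)$ and

$$s\mathbf e_k\leadsto\pm\rho_ks\mathbf t_k,\qquad s\mathbf t_k\leadsto\pm\rho_ks\mathbf e_k\quad\text{in }V_k$$

for every real $s$ and both signs.

## V. A Cascade of Amplifiers

Let $\boldsymbol\xi_0=\mathbf 1^T/M$. For a large constant $k_0=k_0(\delta)$ and $k_0\le k\le M$, we construct numbers $0<r_k<a_k$ with the following property:

$$\text{if }\boldsymbol\xi=\boldsymbol\xi_0,\text{ or if }\boldsymbol\xi\in V_k\text{ and }|\mathbf t_k^T\boldsymbol\xi|>r_k,\text{ then }\boldsymbol\xi\leadsto\pm a_k\mathbf t_k\text{ in }V_k. \tag{15}$$

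Both signs are attainable, and every route that we construct includes a kick.

### A. The First Stage

Take $k=k_0$ and drop the subscript. Put

$$q=\mathbf 1\mathbf t=(1-O(1/k))\sqrt M,\qquad\theta_1=\tfrac12\big(\theta_0+\tfrac12\big),$$

$$r=\frac{\theta_1}{\rho^4q},\qquad a=\frac{\rho^2(q^2/M-\theta_1)}q .$$

Since $1/4<\theta_1<1/2$, a large $k_0$ gives $q/M>a>r\ge1/(4\sqrt M)$. In particular, $\mathbf t^T\boldsymbol\xi_0>r$.

Lemma 2 gives $s\mathbf t\leadsto\pm\rho^2s\mathbf t$. For $s>0$, a drift along $\mathbf 1$ followed by projection onto the line of $\mathbf t$ takes $-s\mathbf t$ to $-s(1-\theta q^2/M)\mathbf t$. Repeating this shrinks $-s\mathbf t$ by any desired factor.

If $s=|\mathbf t^T\boldsymbol\xi|>r$, we thus have

$$\boldsymbol\xi\leadsto-\rho^2s\mathbf t\leadsto-\rho^2r\mathbf t\leadsto\rho^4r\mathbf t=(\theta_1/q)\mathbf t .$$

A kick is allowed at the last point. Kicking and projecting onto the line of $\mathbf t$ gives $(\theta_1/q-q/M)\mathbf t$, which leads to $\pm a\mathbf t$. This proves (15) for $k_0$.

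### B. The Later Stages

Assume (15) for $k<M$. Let the next split create blocks of sizes $m'$ and $m''$. Let $\mathbf u$ be the positive pattern that has one sign on the first of these blocks and the opposite sign everywhere else. Choose $\mathbf e=\pm\mathbf e_{k+1}$ so that $d_k=\mathbf u\mathbf e>0$. By (12),

$$d_k^2=\frac{4m'm''}{m'+m''},\qquad\frac M{3k}\le d_k^2\le\frac{3M}k. \tag{16}$$

We use (16) to define $d_k$ for $k<k_0$ as well.

One of $\pm\mathbf u$ is within $2\sqrt{m'}$ of $\mathbf 1$, so $|\mathbf u\mathbf t_k|=(1-O(1/k))\sqrt M$. Choose $\mathbf x=\pm a_k\mathbf t_k$ with $\mathbf u\mathbf x=-\Gamma<0$, and fix $0<\theta<1-r_k/a_k$.

At $\mathbf x+h\mathbf e$ with $0\le h<\Gamma/d_k$, a drift along $\mathbf u$ is allowed. It replaces $h$ by

$$h+\theta\,\frac{d_k^2}M\Big(\frac\Gamma{d_k}-h\Big).$$

It moves the component in $V_k$ by at most $\theta a_k<a_k-r_k$. Hence (15) restores that component to $\mathbf x$ without changing the new $h$. Iterating from $h=0$, and then using Lemma 2, we obtain

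$$\mathbf x\leadsto\mathbf x+\frac\Gamma{d_k}\mathbf e\leadsto\frac\Gamma{d_k}\mathbf e\leadsto\pm a_{k+1}\mathbf t_{k+1},$$

where

$$a_{k+1}=\rho_{k+1}\frac\Gamma{d_k}=\big(1-O(1/k)\big)\frac{\sqrt M}{d_k}\,a_k. \tag{17}$$

Set $r_{k+1}=r_k/(\mathbf t_k^T\mathbf t_{k+1})=(1+O(1/k))r_k$. By (16) and (17), $a_{k+1}>r_{k+1}$ when $k_0$ is large.

If $\boldsymbol\xi\in V_{k+1}$ and $|\mathbf t_{k+1}^T\boldsymbol\xi|>r_{k+1}$, project it onto the line of $\mathbf t_{k+1}$. The result lies in $V_k$ and meets the hypothesis of (15), so it leads to $\mathbf x$. So does $\boldsymbol\xi_0$. This proves (15) for $k+1$.

### C. The Total Gain

Each split multiplies the product of the block sizes by $d_k^2/4$. That product starts at $M$ and ends at one. Therefore

$$\prod_{k=1}^{M-1}\frac{\sqrt M}{d_k}=\frac{M^{M/2}}{2^{M-1}}=\Lambda_M .$$

By (16), the factors with $k<k_0$ have a product bounded in terms of $\delta$. The factors $1-O(1/k)$ in (17) have product at least $M^{-O(1)}$. This gives the following.

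*Lemma 3:* For $M\ge k_0(\delta)$, property (15) holds in $V_M=\mathbb R^M$ with $a_M\ge c(\delta)M^{-C}\Lambda_M$, where $c(\delta)>0$ and $C$ is absolute.

## VI. Training in Arbitrary Order

### A. Realizing the Moves

Assume that $\mathcal S$ is complete, that $M\ge k_0(\delta)$, and that

$$(2+\delta)\frac\gamma M\le\mu\le(2-\delta)\frac{e^{\beta\gamma}}{\beta M}. \tag{18}$$

In terms of $\boldsymbol\xi=\tilde{\mathbf w}/(\mu M)$, the PLA reads

$$\boldsymbol\xi\mapsto\boldsymbol\xi-\big(f[\mathbf u\mathbf w]-f[\mathbf u\mathbf w-\mu M\mathbf u\boldsymbol\xi]\big)\mathbf u^T/M. \tag{19}$$

1) Repeating one pattern moves $\boldsymbol\xi$ only along $\mathbf u^T$. Theorem 1b), applied to the training set $\{\mathbf u\}$, gives $\mathbf u\boldsymbol\xi\to0$ for large $\beta$. A projection is thus realized to any accuracy.

2) While $\mathbf u\boldsymbol\xi<0$ for a positive pattern, each repetition raises $\mathbf u\boldsymbol\xi$ by less than $e^{-\beta\gamma}$. Stopping early realizes a drift to that accuracy.

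3) If $\mathbf 1\boldsymbol\xi\ge\theta_0+\varepsilon$ with $\varepsilon>0$, then (18) gives $\gamma-\mu M\mathbf 1\boldsymbol\xi\le-2\gamma\varepsilon$. For the pattern $\mathbf 1$, the difference of outputs in (19) is then within $e^{-\beta\gamma}+e^{-2\beta\gamma\varepsilon}$ of one. A single presentation realizes a kick, and the pattern is misclassified at that moment.

Any fixed finite sequence of moves is therefore imitated with an error that tends to zero as $\beta\to\infty$. This is uniform in $\mu$ satisfying (18), and uniform on a neighborhood of the starting point.

Let $B$ be the closed ball with center $a_M\mathbf t_M$ and radius $(a_M-r_M)/2$. By Lemma 3, each point of $B\cup\{\boldsymbol\xi_0\}$ is taken into the interior of $B$ by a finite sequence that contains a kick. By compactness, finitely many such sequences suffice, and for large $\beta$ their imitations also end in $B$.

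Starting from $\boldsymbol\xi_0$, the PLA can thus be made to visit $B$ infinitely often, with a misclassification between visits. On $B$ we have $\|\boldsymbol\xi\|\ge a_M/2$.

### B. A Matching Upper Bound

For completeness, we prove the form of the cycling theorem [7], [8] that we need. Suppose every step has the form

$$\boldsymbol\xi^+=\boldsymbol\xi+\tau\mathbf u^T,\quad\mathbf u\in\{\pm1\}^M,\quad\tau\ge0,\qquad\text{with }\mathbf u\boldsymbol\xi^+\le1\text{ if }\tau>0. \tag{20}$$

For the subspaces spanned by patterns, define recursively

$$R_{\{0\}}=0,\qquad R_{V'}=\max\frac{1+\sqrt MR_V}{\operatorname{dist}(\mathbf u^T,V)}.$$

The maximum is over all representations $V'=V+\mathbb R\mathbf u^T$ with $\mathbf u^T\notin V$. We show that the following function never increases:

$$E(\boldsymbol\xi)=\max_V\big(\operatorname{dist}(\boldsymbol\xi,V)^2+R_V^2\big).$$

Suppose $E(\boldsymbol\xi^+)>E(\boldsymbol\xi)$, and take a maximizer $V$ for $\boldsymbol\xi^+$ of largest dimension. The distance to $V$ has increased, so $\tau>0$ and $\mathbf u^T\notin V$. Let $V'=V+\mathbb R\mathbf u^T$, and let $\mathbf e\in V'$ be the unit normal to $V$ with $d=\mathbf u\mathbf e>0$. The increase forces $h=\mathbf e^T\boldsymbol\xi^+>0$.

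Comparing $V$ with $\{0\}$ shows that the component of $\boldsymbol\xi^+$ in $V$ has norm at most $R_V$. Comparing $V$ with $V'$ gives $h^2>R_{V'}^2-R_V^2$. Hence

$$(dh)^2>(1+\sqrt MR_V)^2-d^2R_V^2\ge\big(1+\sqrt{M-d^2}\,R_V\big)^2 .$$

It follows that $\mathbf u\boldsymbol\xi^+\ge dh-\sqrt{M-d^2}\,R_V>1$, contrary to (20).

To bound $R_V$, unfold the recursion and extend the resulting chain of patterns to a basis. The successive distances are at most $\sqrt M$. Their product is the modulus of a nonzero $\pm1$ determinant, which is at least $2^{M-1}$. Thus $R_V$ is a sum of at most $M$ terms, each at most $\Lambda_M/\sqrt M$. Since $\|\boldsymbol\xi\|^2\le E(\boldsymbol\xi)\le\|\boldsymbol\xi\|^2+\max_VR_V^2$, we obtain the following.

*Lemma 4:* Under (20), $\|\boldsymbol\xi_i\|^2\le\|\boldsymbol\xi_{-1}\|^2+M\Lambda_M^2$ for all $i$.

Recursion (19) satisfies (20) for every $\mu$ and $\beta$: orient the pattern so that $\mathbf u\boldsymbol\xi\le0$, and note that $0\le\tau\le1/M$. Together with (5) and Section VI-A, this proves our second main result.

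*Theorem 2:* Consider noise-free training with margin $\gamma>0$.

a) If $\mu\le(2-\delta)\gamma/M$ and $\beta$ is large, then $\|\tilde{\mathbf w}_i\|$ is nonincreasing and $e_a(i)\to0$, for every order and initial guess.

b) Let $\mathcal S$ be complete, $M\ge k_0(\delta)$, and $\beta$ large. For every $\mu$ in (18), there are an initial guess with $\|\tilde{\mathbf w}_{-1}\|=\mu\sqrt M$ and an order for which misclassifications occur infinitely often and
$$\limsup_{i\to\infty}\|\tilde{\mathbf w}_i\|\ge c(\delta)\,\mu M^{-C}\Lambda_M .$$

c) For every $\beta$, step size, order, and initial guess,
$$\|\tilde{\mathbf w}_i\|^2\le\|\tilde{\mathbf w}_{-1}\|^2+\mu^2M^3\Lambda_M^2 .$$

A misclassification implies $|e_a(i)|\ge\gamma$. Under the assumptions of b), therefore,

$$(2-\delta)\gamma/M\le\mu_{\rm any}\le(2+\delta)\gamma/M .$$

Linearization cannot detect this failure. Throughout (18) we have $\mu Mf'[\mathbf u\mathbf w]<2$ for all patterns, so the target is locally stable in every order.

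### C. Random Orders

The simulations in [1] draw patterns independently. Suppose that the draws are identically distributed, that each pattern has positive probability, and that the hypothesis of Theorem 1a) or 1b) holds.

Since $\alpha<2$, a small ball about zero error in the span of $\mathcal S$ is invariant under all patterns, and Lemma 1 applies there. By Theorem 2c), the error stays in a fixed compact set. By Theorem 1 and compactness, a fixed number of identical epochs takes that whole set into the ball. This finite string of patterns appears almost surely in the random sequence.

*Corollary 1:* Under these assumptions, $e_a(i)\to0$ almost surely, from every initial guess.

## VII. Small Disturbances

The cascade also limits robustness at step sizes that [1] certifies as $l_2$-stable. Let $\mathcal S$ be complete, let $\mathbf w$ and $\beta>0$ be arbitrary, and assume

$$\mu\le\frac4{\beta M},\qquad\mathbf w_{-1}=\mathbf w,\qquad d(i)=f[\mathbf u_i\mathbf w+\nu(i)],\quad|\nu(i)|\le\bar\nu. \tag{21}$$

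Each step moves $\mathbf u_i\tilde{\mathbf w}$ toward $-\nu(i)$ without overshoot, and repetition makes it converge to that value. In particular, $\tilde{\mathbf w}/\bar\nu$ satisfies (20), so Lemma 4 gives an upper bound.

For a lower bound, use Lemma 3 with $\delta=1/2$ to choose a finite sequence of moves from $\boldsymbol\xi_0$ to a point of norm at least $a_M/2$. Each projection, each kick, and the passage from $0$ to $\boldsymbol\xi_0$ can be written as

$$\boldsymbol\xi\mapsto\boldsymbol\xi+(b-\mathbf u\boldsymbol\xi)\mathbf u^T/M \tag{22}$$

with $|b|\le1$. Freeze these numbers $b$. The endpoint is affine in each drift parameter separately. We can therefore replace these parameters one at a time by 0 or 1 without reducing its norm.

This leaves a sequence of maps (22) starting from zero. The component of the endpoint along a suitable unit vector is $\sum_lc_lb_l$, where the $c_l$ do not depend on the $b_l$ and $\sum_l|c_l|\ge a_M/2$.

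In the PLA, repeat pattern $l$ with a constant disturbance $\pm\bar\nu$ until $c_l\mathbf u\tilde{\mathbf w}\ge|c_l|\bar\nu/2$. Such a run acts on $\tilde{\mathbf w}$ as (22), with $b$ equal to the final value of $\mathbf u\tilde{\mathbf w}$. After the last run, $\|\tilde{\mathbf w}\|\ge\bar\nu a_M/4$.

*Theorem 3:* For a complete training set, large $M$, and (21), the supremum of $\|\tilde{\mathbf w}_i\|$ over times, orders, and disturbances lies between $c\bar\nu M^{-C}\Lambda_M$ and $\bar\nu\sqrt M\Lambda_M$. Here $c>0$ and $C$ are absolute.

The same argument applies to the classical rule that starts from zero and may add any bipolar $\mathbf u^T$ with $\mathbf u\mathbf w_{i-1}\le0$. Repeating $\mathbf u$ or $-\mathbf u$ makes the integer $\mathbf u\mathbf w_i$ at least $1$ or at most $-1$, and $\mathbf w_i/M$ satisfies (20). The best constant in the cycling theorem for bipolar patterns is therefore $M^{M/2+O(1)}2^{-M}$.

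## VIII. Concluding Remarks

For steep sigmoids, the small gain condition (1) is asymptotically necessary when all bipolar patterns may be shown in any order and $M$ is large. For epochs and independent sampling, it is exponentially conservative in $\beta\gamma$. This supplies a mechanism for the large-step convergence reported in [1], and Theorem 2c) shows that the weights in such noise-free experiments remain bounded.

The sharp limits are asymptotic and give no numerical prediction for the nine-weight example of [1]. That example also has tied margins, for which we determine $\mu_{\rm ep}$ only up to a factor independent of $\beta$. By (4), the orders that attain the largest errors must be extremely long. We make no claim about convergence speed or about networks with output feedback.
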